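# Emergent quantum state designs from a nearly linear bath in the self-dual kicked Ising chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of qubits of the self-dual kicked Ising chain that must be measured to leave a nearly Haar-random ensemble on the rest. The setting is that of Ho and Choi: a clean open chain, an $x$-polarized initial state, $z$-basis measurements, $N_A$ unmeasured qubits at one end, and $t\ge N_A$ Floquet periods. They proved convergence for an infinite bath and longitudinal field $g\notin\mathbb Z\pi/8$. We prove that for every fixed $g\notin\mathbb Z\pi/4$, design order $k$ and accuracy, a bath of $O(t\log^2t)$ qubits suffices. The condition on $g$ is sharp. For $t=N_A$ and fixed accuracy, our bound is $O(kt)$ up to logarithms, and it is optimal up to these logarithms when $k\le2^{t/2}$. The earlier polynomial bound on the bath size, for dual-unitary circuits, is conditional on three dynamical assumptions. Ours needs no such assumption.

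*Introduction.* Measuring most of a many-body state leaves the remaining qubits in a random pure state. After chaotic evolution without conservation laws, this state is conjectured to be uniformly distributed, a phenomenon called deep thermalization [1]. Ho and Choi [2] gave the first proof for a physical model, the self-dual kicked Ising chain. Their method has been extended to other dual-unitary circuits [3,4], other geometries [5] and ensembles of Kraus operators [6]. All of these theorems send the number $N_B$ of measured qubits to infinity at fixed time $t$. They leave open whether the bath must be exponentially large in $t$.

The closest finite-size result is due to Arvind and Hunter-Jones [7]. For solvable dual-unitary circuits, they show that $N_B=\mathrm{poly}(k,t)$ suffices at fixed accuracy and subsystem size. They assume inverse-polynomial bounds on local mixing, on backflow and on contraction at the boundary. For related circuits with randomness on one boundary site, Riddell, Klobas and Bertini [8] found evidence that designs form in linear depth.

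In this Letter we prove an unconditional and nearly linear bound for the model of Ref. [2]. We also determine exactly which fields produce designs of all orders. This settles the odd multiples of $\pi/8$, for which Ref. [2] had numerical evidence.

*Projected ensembles and quantum state-designs.* Let $|\Psi\rangle$ be a state of $N=N_A+N_B$ qubits, and put $d_A=2^{N_A}$. A $z$-basis measurement of $B$ returns $z_B$ with probability $p(z_B)$ and leaves a normalized state $|\psi(z_B)\rangle$ on $A$. The moments of this projected ensemble $\mathcal E$, and their distances from the Haar moments, are
$$\rho^{(k)}_{\mathcal E}=\sum_{z_B}p(z_B)\big(|\psi(z_B)\rangle\langle\psi(z_B)|\big)^{\otimes k},\qquad \Delta^{(k)}=\tfrac12\big\|\rho^{(k)}_{\mathcal E}-\rho^{(k)}_{\rm Haar}\big\|_1 .$$
We call $\mathcal E$ an $\epsilon$-approximate $k$-design if $\Delta^{(k)}\le\epsilon$.

*Model and results.* Write $X_j,Y_j,Z_j$ for the Pauli matrices. The Floquet operator is
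$$U_F=e^{-i\frac\pi4\sum_jY_j}\,e^{-iH_{\rm Ising}},\qquad H_{\rm Ising}=\frac\pi4\sum_{j=1}^{N-1}Z_jZ_{j+1}+g\sum_{j=1}^NZ_j+\frac\pi4(Z_1+Z_N).$$
We take $|\Psi\rangle=U_F^t|+\rangle^{\otimes N}$, and $A$ consists of the first $N_A\ge1$ qubits.

Logarithms are to base 2, and $C_g$ denotes constants depending only on $g$. Put $\lambda(k)=1$ if $e^{ig}$ is algebraic, for example if $g/\pi$ is rational. Otherwise put $\lambda(k)=\log^2(2k)$.

**Theorem 1.** *Let $g\notin\mathbb Z\pi/4$, $t\ge N_A$, $k\ge1$ and $0<\epsilon<1$. Put $K=k$ if $t=N_A$ or $d_A\ge8k^2/\epsilon^2$, and $K=k^2/\epsilon$ otherwise. Then $\Delta^{(k)}\le\epsilon$ whenever*
$$N_B\ \ge\ C_g\,\lambda(K)\,t\,\big[K\log(2t)\log(2Kt)+\log(1/\epsilon)\big].\tag{1}$$
*Conversely:*

1. *If $g\in\mathbb Z\pi/4$, then $\Delta^{(4)}\ge\frac{d_A-1}{d_A(d_A+3)}$ for all $t$ and $N_B$.*
2. *If $t<N_A$, then $\Delta^{(1)}\ge1/2$ for all $g$ and $N_B$.*
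3. *For all $g$ and $t$, $\Delta^{(k)}\le1/2$ requires $N_B\ge k(N_A-\log k)-1$.*

Sending $N_B\to\infty$ recovers the main theorem of Ref. [2], now under necessary and sufficient conditions. At fixed $g$, $k$ and $\epsilon$, a finite chain gives a design throughout the time window $N_A\le t\le cN_B/\log^2N_B$. For $t=N_A$, $k\le2^{t/2}$ and fixed $\epsilon\le1/2$, the bound (1) matches item 3 up to logarithms in $k$ and $t$.

The proof begins with space-time duality [9], in the form used in Ref. [2]. With $\mathsf H$ the Hadamard gate, define
$$U_n=\mathsf H^{\otimes n}\,e^{-ig\sum_{j=1}^nZ_j}\prod_{j=1}^{n-1}\mathrm{CZ}_{j,j+1}.$$
We have $e^{-i\pi Y/4}=\mathsf HZ$ and $e^{-i\pi Z_1Z_2/4}\propto\mathrm{CZ}\,e^{-i\pi(Z_1+Z_2)/4}$, so $U_F=U_N$ up to a phase. Let $U=U_t$, acting on a dual chain of $t$ qubits. For $x\in\{0,1\}^N$,
$$\langle x|U_N^t|+\rangle^{\otimes N}=2^{(t-N)/2}\,\langle0|^{\otimes t}\,UZ_1^{x_1}\,UZ_1^{x_2}\cdots UZ_1^{x_N}\,|+\rangle^{\otimes t}.\tag{2}$$
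To check this, insert computational bases on both sides. Each side becomes $2^{-N(t+1)/2}$ times the same sum over bits $y$ on an $N\times t$ grid. The summand has a factor $e^{-ig(1-2y)}$ for each vertex, a factor $(-1)^{yy'}$ for each edge, and a factor $(-1)^{x_jy}$ for the $j$th vertex of the last time slice. That slice is site 1 of the dual chain.

The unnormalized projected state is therefore $2^{(t-N)/2}\,\Pi\,\mathcal U(z_B)|+\rangle^{\otimes t}$, where
$$\mathcal U(z_B)=UZ_1^{z_{B,1}}\cdots UZ_1^{z_{B,N_B}},\qquad\langle a|\Pi=\langle0|^{\otimes t}UZ_1^{a_1}\cdots UZ_1^{a_{N_A}}.\tag{3}$$
For $t\ge N_A$ we have $\Pi\Pi^\dagger=1$ (Sec. I). If $t=N_A$, then $\Pi$ is unitary, the outcomes are equally likely, and (1) follows at once from Theorem 2 below. If $t>N_A$, normalizing the projected states is a nonpolynomial operation. As in Ref. [7], we treat it by approximation with orthogonal polynomials (Sec. II).

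*Statistics of the unitary ensemble.* Let $\mathcal R(V)[O]=V^{\otimes k}OV^{\dagger\otimes k}$, and let $P$ be the Haar average of $\mathcal R(V)$ over $\mathrm U(2^t)$. The uniform average of $\mathcal R(\mathcal U(z_B))$ is $\mathbb T^{N_B}$, where
$$\mathbb T=\mathcal R(U)\,\frac{1+\mathcal R(Z_1)}2 .$$
Unlabelled norms are Hilbert–Schmidt norms and the operator norms they induce. We write $\Phi\preceq\Phi'$ if $\Phi'-\Phi$ is completely positive.

**Theorem 2.** *Let $g\notin\mathbb Z\pi/4$. For all $t,k\ge1$,*
$$\|\mathbb T^{2t+3}-P\|\le1-\frac1{C_g\lambda(k)}.\tag{4}$$
*Moreover, for $0<\delta<1$ we have $(1-\delta)P\preceq\mathbb T^{N_B}\preceq(1+\delta)P$ whenever*
$$N_B\ \ge\ C_g\,\lambda(k)\,t\,\big[k\log(2t)\log(2kt)+\log(1/\delta)\big].\tag{5}$$

Known gap estimates for random circuits [10,11] use random gates throughout the system. Here each step supplies one random bit, always at the same site.

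We recover a notion of locality from the operators $\zeta_s=U^{-s}Z_1U^s$. Any $2m\le2t$ consecutive ones generate a full $m$-qubit algebra. Algebras of distant intervals need not commute, but Haar averages over overlapping intervals still combine almost exactly into the average over their union. Lemmas 2 and 3 make this precise, and are analogues of the overlap and gluing lemmas of Refs. [10,12]. A recursion over intervals, adapted from Ref. [13], then gives (4).

By itself, (4) yields $N_B=O(\lambda(k)kt^2)$ at fixed $\delta$. We trade one factor of $t$ for logarithms by proving a hypercontractive estimate. Iterating such an estimate is a classical route to sharp mixing times [14].

*Discussion.* The random bits from a nearly minimal number of measurements suffice to produce a design in a clean, local Floquet chain. Three limitations remain. First, our theorem concerns one model with a solvable initial state and measurement basis, whereas the conditional theorem of Ref. [7] addresses a wider class of circuits. Second, we claim no optimality for $t\gg N_A$, and the case $K=k^2/\epsilon$ is probably wasteful. Third, we do not know whether the logarithms in (1) are needed.

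---

# Supplemental material

Section I describes the algebras generated by the boundary operators. Section II derives (1) from Theorem 2. Section III proves Theorem 2. Section IV proves the converse statements of Theorem 1. Section V states and proves the three lemmas used in Sec. III.

## I. Algebras of boundary operators

Let $\mathcal M_m$ be the algebra of operators on the first $m$ dual sites. For $0\le m<t$ there are unitaries $V_m,V_m'\in\mathcal M_m$ with
$$\zeta_m=V_mZ_{m+1},\qquad\zeta_{-m-1}=V'_mX_{m+1}.\tag{S1}$$
This follows by induction from $\zeta_0=Z_1$ and $\zeta_{-1}=X_1$. Indeed, conjugation by $U^{\pm1}$ maps $\mathcal M_m$ into $\mathcal M_{m+1}$, and for $j<t$ we have $U^{-1}Z_jU\in\mathcal M_jZ_{j+1}$ and $UX_jU^{-1}\in\mathcal M_jX_{j+1}$.

By (S1) and induction on $j\le t$, the vectors $\zeta_{-j}^{a_j}\cdots\zeta_{-1}^{a_1}|0\rangle^{\otimes t}$ form an orthonormal basis of $(\mathbb C^2)^{\otimes j}\otimes|0\rangle^{\otimes(t-j)}$. Since $\langle a|\Pi=\langle0|^{\otimes t}\zeta_{-1}^{a_1}\cdots\zeta_{-N_A}^{a_{N_A}}U^{N_A}$, this proves $\Pi\Pi^\dagger=1$ for $N_A\le t$.

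An *interval* $I=[a,b]$ is a set of consecutive integers, and $I^+=[a-1,b+1]$. For $|I|\le2t$, let $\mathcal A_I$ be the algebra generated by the $\zeta_s$ with $s\in I$. Translating $I$ conjugates $\mathcal A_I$ by a power of $U$. From (S1) we get $\mathcal A_{[-m,m-1]}=\mathcal M_m$ for $m\le t$. For $1\le m<t$ we also get
$$\begin{aligned}\mathcal A_{[-m,m]}&=\mathcal M_m+\mathcal M_mZ_{m+1},\\ \mathcal A_{[-m-1,m-1]}&=\mathcal M_m+\mathcal M_mX_{m+1},\\ \mathcal A_{[-m+1,m]}&=U^{-1}\mathcal M_mU=\mathrm{CZ}_{m,m+1}\,\mathcal M_m\,\mathrm{CZ}_{m,m+1}.\end{aligned}\tag{S2}$$
The decompositions $\mathcal A_{[-m,m]}=\mathcal M_m\oplus\zeta_m\mathcal M_m$ and $\mathcal M_{m+1}=\mathcal A_{[-m,m]}\oplus\mathcal A_{[-m,m]}\zeta_{-m-1}$ are orthogonal. Induction and translation therefore give:

**(F1)** The monomials $\zeta_b^{x_b}\cdots\zeta_a^{x_a}$, with $x_s\in\{0,1\}$, are an orthonormal basis of $\mathcal A_{[a,b]}$ for the normalized trace.

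Let $G_I$ be the commutator subgroup of the unitary group of $\mathcal A_I$. It is $\mathrm{SU}(2^m)$ if $|I|=2m$, and $\mathrm{SU}(2^m)^2$ if $|I|=2m+1$. Define the orthogonal projections
$$P_I=\int_{G_I}\mathcal R(V)\,dV,\qquad p_s=\frac{1+\mathcal R(\zeta_s)}2 .$$
Then $P_J\le P_I$ for $I\subset J$, and $P_{[1,2t]}=P$. Also
$$\mathbb T^n=\mathcal R(U)^n\,p_{n-1}\cdots p_0 .\tag{S3}$$
If $|I|$ is even, each $\zeta_s$ with $s\in I$ belongs to $G_I$ up to a phase. By (S1), the two operators at the ends of $I^+$ normalize $\mathcal A_I$; for $|I|=2t$ this is trivial. Hence:

**(F2)** If $|I|$ is even, then $p_sP_I=P_Ip_s=P_I$ for $s\in I$, and $p_s$ commutes with $P_I$ for $s\in I^+$.

## II. Details of Theorem 1 (a finite bath suffices)

Let $t>N_A$ and $d=2^t$. For a unit vector $\phi\in\mathbb C^d$, put $u=\|\Pi\phi\|^2$ and let $\psi$ be the projector onto $\Pi\phi$. Define $\langle F\rangle=(d/d_A)\,\mathbb E[uF]$, where $\phi=\mathcal U(z_B)|+\rangle^{\otimes t}$ with $z_B$ uniform. Define $\langle F\rangle_{\rm H}$ in the same way with $\phi$ Haar-random. Both are probability averages, and $\rho_{\mathcal E}^{(k)}=\langle\psi^{\otimes k}\rangle$ by (3).

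Write a Haar-random vector as a normalized Gaussian vector. This shows that, under $\langle\cdot\rangle_{\rm H}$, the state $\psi$ is Haar-random and independent of $u\sim\mathrm{Beta}(d_A+1,d-d_A)$. With $(x)_l$ the rising factorial,
$$\mu_l:=\langle u^l\rangle_{\rm H}=\frac{(d_A+1)_l}{(d+1)_l},\qquad\mu_{l+l'}\le\binom{l+l'}l\mu_l\mu_{l'}\le2^{l+l'}\mu_l\mu_{l'} .$$

Apply Theorem 2 at order $2q+1$ with error $\delta$, where $q\ge k$ and $\delta$ are chosen below. For $k\le l\le2q$, the operator $\langle u^l\psi^{\otimes k}\rangle$ is the image of $\mathbb E(|\phi\rangle\langle\phi|)^{\otimes(2q+1)}$ under a positive linear map. So is $\langle u^l\rangle$ for $0\le l\le2q$. In these ranges, therefore,
$$\big\|\langle u^l\psi^{\otimes k}\rangle-\langle u^l\psi^{\otimes k}\rangle_{\rm H}\big\|_1\le\delta\mu_l,\qquad|\langle u^l\rangle-\mu_l|\le\delta\mu_l .\tag{S4}$$

Choose reals $c_1,\dots,c_q$ such that $\sum_jc_jf(j)=f(0)$ for every polynomial $f$ of degree less than $k$. Set
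$$R(u)=\sum_{l=0}^qr_l\frac{u^l}{\mu_l},\quad r_l=(-1)^l\sum_jc_j\binom jl,\quad S=\sum_j3^j|c_j|,\quad E=\sum_j\frac{c_j^2}{\binom{j+d_A}j}.$$
Then $r_0=1$, $r_1=\dots=r_{k-1}=0$ and $\sum_l2^l|r_l|\le S$.

We claim that $\langle R^2\rangle_{\rm H}\le E$. Take an independent $\xi\sim\mathrm{Gamma}(d+1)$, so that $y=u\xi\sim\mathrm{Gamma}(d_A+1)$. The Laguerre polynomials
$$\mathcal L_j(y)=\sum_l\binom jl\frac{(-y)^l}{(d_A+1)_l}$$
are orthogonal for this law, with $\mathbb E\mathcal L_j^2=\binom{j+d_A}j^{-1}$. Since $\mathbb E\xi^l=(d+1)_l$, we have $R(u)=\mathbb E[\sum_jc_j\mathcal L_j(y)\mid u]$. Jensen's inequality proves the claim.

By (S4), $\langle R^2\rangle\le E+\delta S^2$. Now write $\psi^{\otimes k}=R\,\psi^{\otimes k}+(1-R)\psi^{\otimes k}$. Only powers $u^l$ with $l\ge k$ occur in $1-R$. Thus (S4) and the Cauchy–Schwarz inequality give
$$2\Delta^{(k)}\le\langle|R|\rangle+\langle|R|\rangle_{\rm H}+\delta S\le2\sqrt E+2S\sqrt\delta .\tag{S5}$$

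We use two choices of coefficients. Both are admissible because an $n$th finite difference annihilates polynomials of degree less than $n$.

* If $d_A\ge8k^2/\epsilon^2$, take $q=k$ and $c_j=(-1)^{j+1}\binom kj$. From $\binom{j+d_A}j\ge d_A^j/j!$ we get $E\le e^{k^2/d_A}-1\le\epsilon^2/4$.
* Otherwise take $s=\lceil6/\epsilon\rceil$ and $q=sk^2$. Put $c_{sl^2}=2(-1)^{l+1}\binom{2k}{k+l}/\binom{2k}k$ for $1\le l\le k$, and let the other $c_j$ vanish. Then $|c_j|\le2$ and $\binom{j+d_A}j\ge j^2/2$, so $E\le8s^{-2}\sum_ll^{-4}\le\epsilon^2/4$.

In both cases $q=O(K)$ and $\log S=O(K)$. With $\delta=(\epsilon/2S)^2$, (S5) gives $\Delta^{(k)}\le\epsilon$. Condition (5) at order $2q+1$ follows from (1). ∎

## III. Proof of Theorem 2 (the dual circuits form a unitary design)

### A. Contraction in $2t+3$ steps

Consider a trajectory $v_s=p_sv_{s-1}$, and define its losses by
$$\delta_s=\|v_{s-1}\|^2-\|v_s\|^2=\|v_s-v_{s-1}\|^2 .$$
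We claim that there is $\kappa=C_g\lambda(k)\ge1$ such that, for every trajectory and every $I=[a,b]$ of even length between $4$ and $2t$,
$$e(I):=\|(1-P_I)v_{a-1}\|^2\le\kappa\sum_{s\in I^+}\delta_s .\tag{S6}$$

*Short intervals.* We use two published results. Let $\Sigma\subset\mathrm{SU}(D)$ be a finite symmetric set that contains $1$ and generates a dense subgroup. Consider its average in a nontrivial irreducible representation whose highest weight has norm at most $w$. This average has norm at most $1-c_\Sigma/\log^2(2+w)$, with $c_\Sigma>0$ [15, Theorem 6]. If all entries of $\Sigma$ are algebraic, its norm is at most $1-c_\Sigma$ [16].

Let $I=[-m,m-1]$ with $2\le m\le m_0$, where $m_0$ is an absolute constant. Each $\zeta_s$ with $s\in I^+$ is a unitary on the first $m$ sites times a Pauli matrix on site $m+1$. The Pauli factor is absent if $m=t$. These operators depend on $t$ in no other way, so only finitely many cases occur.

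Modulo phases, the words in these operators with trivial Pauli factor form a subgroup of index at most 4. It is finitely generated, and by Lemma 1 it is dense in $\mathrm{PU}(2^m)$. Lift a symmetric generating set containing $1$ to $\mathrm{SU}(2^m)$. Its entries are algebraic if $e^{ig}$ is. The highest weights in $\mathcal R$ have norm $O(k)$. The results just quoted and the triangle inequality along each generating word give
$$\|(1-P_I)v\|^2\le C_g\lambda(k)\max_{s\in I^+}\|(1-p_s)v\|^2 .$$
Since $v_s$ lies in the range of $p_s$, we have $\|(1-p_s)v_{a-1}\|\le\|v_{a-1}-v_s\|\le\sum_{s'\in I^+}\delta_{s'}^{1/2}$. This proves (S6) for $|I|\le2m_0$.

*Long intervals.* Suppose (S6) holds with constant $\kappa_m$ for lengths up to $2m$, where $m\ge m_0$. Let $L=[1,2l]$ with $m<l\le\min(3m/2,t)$. Put $h=\lfloor\sqrt m\rfloor$ and $n=\lfloor m/(2h+2)\rfloor$. For $0\le j<n$, define
$$b_j=l-m+j(h+1),\qquad I_j=[1,2b_j+2h],\qquad J_j=[2b_j+1,2l].$$
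Both intervals have even length at most $2m$, and they overlap in $2h$ points. The sets $I_j^+\cap J_j^+$ are pairwise disjoint.

By Lemma 2, the product of the projections $P_{I_j}-P_L$ and $P_{J_j}-P_L$ has norm at most $\eta=C2^{-h}$. Their sum thus has norm at most $1+\eta$, so
$$(1-\eta)(1-P_L)\le(1-P_{I_j})+(1-P_{J_j}).$$
Evaluate this on $w=v_{2b_j}$. By definition, $\|(1-P_{J_j})w\|^2=e(J_j)$. By (F2), $P_Lw=P_Lv_0$ and $P_{I_j}w=P_{I_j}v_0$, so
$$e(L)-\|(1-P_L)w\|^2=e(I_j)-\|(1-P_{I_j})w\|^2=\|v_0\|^2-\|w\|^2\ge0 .$$
Hence $(1-\eta)e(L)\le e(I_j)+e(J_j)$. Averaging over $j$ shows that we may take
$$\kappa_{\lfloor3m/2\rfloor}=\frac{1+1/n}{1-\eta}\,\kappa_m=\big(1+O(m^{-1/2})\big)\kappa_m,$$
provided $m_0$ is large enough. The product of these factors converges, which proves (S6).

For $t\ge2$, the choice $I=[1,2t]$ gives
$$\|(1-P)v_0\|^2\le\kappa\sum_{s=0}^{2t+2}\delta_s .$$
For $t=1$ the same inequality follows from the short-interval argument and the last assertion of Lemma 1.

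Put $M=p_{2t+2}\cdots p_0$ and $\mathbb S=\mathbb T^{2t+3}$. If $v=v_{-1}$ satisfies $Pv=0$, then $\|Mv\|^2\le\|v_0\|^2\le\kappa(\|v\|^2-\|Mv\|^2)$. By (S3),
$$\|\mathbb S-P\|\le(1+1/\kappa)^{-1/2},\tag{S7}$$
which is (4).

### B. Norms

Put $\mathcal D=2^{tk}$. For $x,y\in[0,1]$, let $\|\Phi\|_{x,y}$ be the completely bounded norm of $\Phi$ from $L_{1/x}$ to $L_{1/y}$. These are the Schatten spaces of $\mathcal D\times\mathcal D$ matrices, with normalized trace and Pisier's operator space structure. We use the following standard properties [17].

* The norms are submultiplicative under composition. Mixtures of unitary conjugations have $\|\Phi\|_{x,x}\le1$.
* $\|\Phi\|_{1/2,1/2}=\|\Phi\|$.
* $\|\Phi\|_{1,0}=\mathcal D\,\|\mathrm{Ch}(\Phi)\|_\infty$, where $\mathrm{Ch}(\Phi)=\sum_{ij}|i\rangle\langle j|\otimes\Phi(|i\rangle\langle j|)$ is the Choi matrix. In particular, this norm is monotone under $\preceq$ on completely positive maps.
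* The spaces form a complex interpolation scale. Stein interpolation therefore applies, and $\log\|\Phi\|_{x,y}$ is convex in $(x,y)$.

We also use an observation from Ref. [10].

**(F3)** The Choi matrix of the $k$-fold Haar average on $\mathrm U(D)$ is supported on the span of the vectorized operators $V^{\otimes k}$. Its nonzero eigenvalues are at least $D^{-k}$.

Indeed, by Schur orthogonality each nonzero eigenvalue is the multiplicity of an irreducible constituent of $V^{\otimes k}$ divided by its dimension. The Choi matrix of the identity has rank one, has norm $D^k$, and is supported in this span. So (F3) implies $\mathrm{id}\preceq2^{k|J|}P_J$ for even $|J|$.

### C. A hypercontractive estimate

Now put $h=\lceil\log(4tk^2)\rceil\ge2$, and assume $t\ge3h$. Let $\ell=\lfloor(t-h)/2h\rfloor$, and cover $[1,2t]$ by the intervals
$$J_j=[4h(j-1)+1,\ 4hj+2h]\quad(1\le j<\ell),\qquad J_\ell=[4h(\ell-1)+1,\ 2t].\tag{S8}$$
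Their lengths are even and lie in $[6h,10h)$. Consecutive intervals share $2h$ points. No point belongs to more than two of the $J_j^+$, and the point $\tau_j=4hj-h\in J_j$ belongs to no other $J^+_{j'}$.

For $\theta\in\mathbb C$, define $M(\theta)$ by inserting into $M$, immediately after each step $p_{\tau_j}$, the factor
$$\Theta_j=P_{J_j}+\theta(1-P_{J_j}).$$
Then $M(\theta)$ is a polynomial in $\theta$, and $M(1)=M$. We bound it on two circles.

*Outer circle.* Let $|\theta|=r:=(1+\frac1{2\kappa})^{1/2}$. Follow a vector through $M(\theta)$. Let $\delta_s$ be the loss of squared norm at $p_s$, and let $\gamma_j$ be the gain at $\Theta_j$.

Fix $J_j=[a,b]$. During the steps in $J_j^+$, the only inserted factor is $\Theta_j$. By (F2), all these operations commute with $P_{J_j}$. The components in its range and kernel thus evolve separately, and their losses add.

Let $w$ be the kernel component just after step $a-1$. On the kernel, $\Theta_j$ is multiplication by $\theta$, which can only increase the later losses. So (S6) gives $\|w\|^2\le\kappa\sum_{s\in J_j^+}\delta_s$, and
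$$\gamma_j\le(r^2-1)\|w\|^2\le\tfrac12\sum_{s\in J_j^+}\delta_s .$$
Summing over $j$ shows that the total gain is at most the total loss. Hence
$$\|M(\theta)\|_{1/2,1/2}\le1\qquad(|\theta|=r).\tag{S9}$$

*Inner circle.* By (F2), $M(0)=p_{2t+2}\,p_{2t+1}\,P_{J_\ell}\cdots P_{J_1}\,p_0$. Lemma 3 then gives $\|M(0)\|_{1,0}\le2\,k!$.

Expand each $\Theta_j=(1-\theta)P_{J_j}+\theta\,\mathrm{id}$, and recall that $\mathrm{id}\preceq\Lambda P_{J_j}$ with $\Lambda=2^{10hk}$. Apart from its scalar coefficient, a term with $n$ identity factors is completely positive and is $\preceq\Lambda^nM(0)$. With $r_0=1/(2t\Lambda)$ and $\ell\le t$, we obtain
$$\|M(\theta)\|_{1,0}\le2\,k!\,\big(|1-\theta|+\Lambda|\theta|\big)^\ell\le B:=6\,k!\qquad(|\theta|=r_0).\tag{S10}$$

*Interpolation.* Apply Stein interpolation to $M(r^{1-z}r_0^z)$ on the strip $0\le\operatorname{Re}z\le1$. This family equals $M$ at
$$z=\alpha:=\frac{\log r}{\log(r/r_0)},\qquad\alpha^{-1}=O(\kappa hk).$$
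By (S9) and (S10), $\|\mathbb S\|_{x,y}\le B^{x-y}$ at the point $(x,y)=(\frac{1+\alpha}2,\frac{1-\alpha}2)$. The same inequality holds at $(0,0)$ and $(1,1)$. By convexity it holds on the triangle with these three vertices. In particular,
$$\|\mathbb S\|_{x,y}\le B^{x-y}\qquad\text{for } x\in[0,1],\quad y=x-\alpha\min(x,1-x).\tag{S11}$$

### D. Iteration

Start at $x=1-\frac1{2t}$ and apply (S11) repeatedly. While $x\ge1/2$, the quantity $1-x$ grows by a factor $1+\alpha$ at each step. Afterwards $x$ shrinks by a factor $1-\alpha$. So $x\le\frac1{2t}$ after $n=O(\alpha^{-1}\log2t)$ steps. The exponents of $B$ telescope to at most 1.

We have $\|\mathrm{id}\|_{1,0}=\mathcal D^2$, so convexity gives $\|\mathrm{id}\|_{x,y}\le\mathcal D^{2(x-y)}$ for $x\ge y$. The two remaining end segments therefore cost at most $2^k$ each, and
$$\|\mathbb S^n\|_{1,0}\le B':=4^kB .$$
If $t<3h$, this inequality holds instead with $n=0$ and $B'=4^{tk}$. In both cases $\log B'=O(hk)$.

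By convexity, $\|\mathbb S^n\|_{1,1/2}$ and $\|\mathbb S^n\|_{1/2,0}$ are at most $\sqrt{B'}$. For $l\ge1$ we have $\mathbb S^{2n+l}-P=\mathbb S^n(\mathbb S-P)^l\,\mathbb S^n$, so (S7) gives
$$\|\mathbb S^{2n+l}-P\|_{1,0}\le B'(1+1/\kappa)^{-l/2}.$$
This is at most $\delta$ for some $l=O(\kappa[hk+\log(1/\delta)])$. Further factors of $\mathbb T$ do not increase the norm. Hence (5) implies $\|\mathrm{Ch}(\mathbb T^{N_B}-P)\|_\infty\le\delta/\mathcal D$.

This Choi matrix is supported within the support of $\mathrm{Ch}(P)$. By (F3), it lies between $-\delta\,\mathrm{Ch}(P)$ and $\delta\,\mathrm{Ch}(P)$. ∎

## IV. Necessity of the conditions

1. For $g\in\mathbb Z\pi/4$, $U_F$ is a Clifford unitary, so every projected state is a stabilizer state. Consider the projector $d_A^{-2}\sum_QQ^{\otimes4}$, where $Q$ runs over Pauli strings on $A$. Its expectation in four copies of a stabilizer state is $1/d_A$. Its Haar average is $4/[d_A(d_A+3)]$ [18]. The difference bounds $\Delta^{(4)}$ from below.
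2. By (3), the projected states lie in the range of $\Pi$. For $t<N_A$, this range has dimension at most $2^t\le d_A/2$.
3. The rank of $\rho^{(k)}_{\mathcal E}$ is at most $2^{N_B}$. The Haar moment is maximally mixed on a space of dimension $\binom{d_A+k-1}k\ge(d_A/k)^k$. Thus $\Delta^{(k)}\ge1-2^{N_B}(k/d_A)^k$. ∎

## V. Proof of Lemmas

### Lemma 1 (Generation by an interval)

**Lemma 1.** *Let $g\notin\mathbb Z\pi/4$. Let $\Gamma_J$ be the closed group generated by the phases and the $\zeta_s$ with $s\in J$. If $3\le|I|\le2t$, then $G_I\subset\Gamma_{I^+}$. If $t=1$, then $\Gamma_{[-2,2]}=\mathrm U(2)$.*

*Proof.* As in Ref. [2], we start from the four operators
$$\zeta_{-2}=e^{-2igX_1}Z_1X_2,\quad\zeta_{-1}=X_1,\quad\zeta_0=Z_1,\quad\zeta_1=e^{2igZ_1}X_1Z_2 .$$
Throughout, factors on sites beyond $t$ are omitted.

*Length 3.* The site-1 factors generate a closed subgroup $F\subset\mathrm{SO}(3)$. It contains rotations by $4g\notin\mathbb Z\pi$ about the $x$ and $z$ axes. Among proper closed subgroups of $\mathrm{SO}(3)$, perpendicular axes of order greater than 2 occur only as fourfold axes of an octahedral group. So either $F=\mathrm{SO}(3)$, or $g$ is an odd multiple of $\pi/8$ and $F$ is the standard octahedral group $\mathsf O$.

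Group commutators remove the Pauli factors on site 2. Hence $\Gamma_{[-2,1]}$ contains every site-1 unitary whose rotation lies in $F'=[F,F]$. The group $F'$ is either $\mathrm{SO}(3)$ or tetrahedral. In both cases it has trivial centralizer and is normalized by $\mathsf H$.

Let $\omega$ be the rotation induced by $e^{igZ}$. Then $F'$ and $\omega F'\omega^{-1}$ generate a dense subgroup of $\mathrm{SO}(3)$. To see this in the tetrahedral case, note that $\omega$ rotates about $z$ by an odd multiple of $\pi/4$. The half-turns about $x$ and $\omega x$ thus compose to a quarter-turn about $z$. The generated group then contains both $\mathsf O$ and $\omega\mathsf O\omega^{-1}\ne\mathsf O$, and $\mathsf O$ is a maximal closed subgroup. Since $\Gamma_{[-1,2]}=U^{-1}\Gamma_{[-2,1]}U$, this settles $t=1$.

For $t\ge2$, consider the elements of $\Gamma_{[-2,2]}\cap\mathcal A_{[-1,1]}$. Their blocks with $Z_2=\pm1$ define a closed subgroup of $\mathrm{SO}(3)^2$. It contains $(f,f)$ for $f\in F'$. Conjugating by $U$ shows that it also contains $(f,ZfZ)$ for $f\in\omega F'\omega^{-1}$.

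Both projections of this subgroup are onto. By Goursat's lemma, it is either everything or the graph of an inner automorphism. Such an automorphism would be the identity on $F'$ and conjugation by $Z$ on $\omega F'\omega^{-1}$. This is impossible, since both groups have trivial centralizer. Taking commutators gives $G_{[-1,1]}\subset\Gamma_{[-2,2]}$.

We continue by induction on the length of $I=[a,b]$. We may assume that $\Gamma_{I^+}$ contains $G_{[a,b-1]}$ and $G_{[a+1,b]}$.

*Odd length $2m+1\ge5$.* By (S2), the Lie algebras of these two groups are distinct diagonal copies of $\mathfrak{su}(2^m)$ in $\mathfrak{su}(2^m)\oplus\mathfrak{su}(2^m)$. A diagonal copy is a maximal subalgebra, so the two generate the whole sum.

*Even length $2m+2$.* Take $I=[-m-1,m]$, and let $X,Y,Z$ act on site $m+1$. By (S2), the Lie algebra of $\Gamma_{I^+}$ contains $iQ$, $iQZ$ and $iQX$ for all Pauli strings $Q\ne1$ in $\mathcal M_m$. It is enough to obtain $iQY$ for these $Q$, since commutators then supply $iX$, $iY$ and $iZ$.

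If $m\ge2$, write $Q=\pm Q'Q''$ with commuting $Q',Q''\ne1$, and use $[Q'Z,Q''X]=\pm2iQY$.

If $m=1$, use
$$\zeta_2=\big(U^{-1}e^{2igZ_1}X_1U\big)\cdot Z_1\cdot e^{2igZ_2}X_2Z_3 .$$
The first two factors lie in $G_{[-1,1]}$ up to phases. Hence $e^{2igZ_2}X_2Z_3\in\Gamma_{I^+}$. This element conjugates $QX$ to $Q(\cos4g\,X-\sin4g\,Y)$, and $\sin4g\ne0$. ∎

### Lemma 2 (Overlap estimate, uniform in $k$)

**Lemma 2.** *Let $I=[a,b]$ and $J=[a',b']$, with $a<a'\le b<b'$ and $|I\cup J|\le2t$. Then, for an absolute constant $C$,*
$$\|P_IP_J-P_{I\cup J}\|\le C\,2^{-|I\cap J|/2}.$$

Uniformity in $k$ comes from the quadratic Casimir operator, which has been used for other design constructions in Ref. [19].

*Proof.* Write $\varepsilon(a,a',b,b')$ for the left side. For $b<c<b'$ we have $P_J=P_{[a',c]}P_J$. For $a<c<a'$ we have $P_I=P_IP_{[c,b]}$. These identities give, respectively,
$$\begin{aligned}\varepsilon(a,a',b,b')&\le\varepsilon(a,a',b,c)+\varepsilon(a,a',c,b'),\\ \varepsilon(a,a',b,b')&\le\varepsilon(c,a',b,b')+\varepsilon(a,c,b,b').\end{aligned}$$
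Iterating,
$$\varepsilon(a,a',b,b')\le\sum_{a\le i<a'}\ \sum_{b<j\le b'}\varepsilon(i,i+1,j-1,j).$$
It therefore suffices to prove $\varepsilon(i,i+1,j-1,j)=O(2^{-(j-i)/2})$. Bounded lengths are absorbed into the constant.

*Even length.* By (S2) we may take $G_{[i,j]}=\mathrm{SU}(2D)$ on the first $m+1$ sites, with $D=2^m\ge4$. Let $X,Y,Z$ act on site $m+1$. The two subgroups $G_Z,G_X\cong\mathrm{SU}(D)^2$ are block diagonal in the eigenbases of $Z$ and $X$. We show that, in any nontrivial irreducible representation, unit vectors $v$ fixed by $G_Z$ and $w$ fixed by $G_X$ satisfy
$$|\langle w,v\rangle|\le7/D.\tag{S12}$$

Let $\hat A$ be the image of a traceless matrix $A$ under the complexified Lie algebra representation. The sum of $\hat A^2$ over nonidentity Pauli strings $A$ is a scalar $c>0$. Put $\mathcal C_X=\sum_Q(\widehat{QX})^2$, where $Q$ runs over all $D^2$ Pauli strings in $\mathcal M_m$, and define $\mathcal C_Y$ likewise. Invariance gives $cv=(\mathcal C_X+\mathcal C_Y+\hat Z^2)v$ and $\mathcal C_Xw=\hat X^2w$. Therefore
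$$c\langle w,v\rangle=2\langle w,\hat X^2v\rangle+\langle\hat Z^2w,v\rangle-\langle w,(\mathcal C_X-\mathcal C_Y)v\rangle .\tag{S13}$$

The element $\mathrm{diag}(1,Q)\in G_Z$ conjugates $X$ to $QX$. Thus $D^2\|\hat Xv\|^2=\langle v,\mathcal C_Xv\rangle\le c$. Since $\hat X^2\le c$, we get $\|\hat X^2v\|\le c/D$. By symmetry, $\|\hat Z^2w\|\le c/D$.

For the last term of (S13), declare the Pauli strings orthonormal and consider the linear map $\Omega:A\otimes A'\mapsto\hat A\hat A'v$. It is $G_Z$-equivariant, and $\operatorname{tr}\Omega^\dagger\Omega=c^2$. We have $(\mathcal C_X-\mathcal C_Y)v=\Omega T$, where
$$T=\sum_Q(QX\otimes QX-QY\otimes QY),\qquad\|T\|=\sqrt2\,D .$$
The tensor $T$ lies in $\mathfrak p_+^{\otimes2}\oplus\mathfrak p_-^{\otimes2}$, where $\mathfrak p_\pm$ are the two spaces of off-diagonal blocks.

Every irreducible $G_Z$-constituent of this subspace is a product of two factors, each a symmetric or exterior square of $\mathbb C^D$ or its dual. Its dimension is thus at least $\binom D2^2$. Each singular value of $\Omega$ on this subspace has at least that multiplicity, so it is at most $c/\binom D2$. Hence $\|\Omega T\|\le2\sqrt2\,c/(D-1)\le4c/D$. With (S13), this proves (S12).

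*Odd length.* Now $G_{[i,j]}=\mathrm{SU}(D)^2$, with $D=2^m\ge8$. By (S2), the two subgroups are $\{(V,V)\}$ and $\{(V,Z_mVZ_m)\}$. An irreducible representation has vectors fixed by them only if it has the form $\rho\boxtimes\bar\rho$. Realize it on the operators on the space of $\rho$, with the normalized trace inner product. The two fixed lines are spanned by $1$ and $\rho(Z_m)$. Their overlap is the real number $\chi=\operatorname{tr}\rho(Z_m)/\dim\rho$, and $|\chi|<1$ for nontrivial $\rho$.

Let $\mathrm{SU}(D)$ act on the same space by conjugation. The vectors $\rho(Z_m)-\chi$ and $\rho(X_m)-\chi$ are orthogonal to the invariants and have squared norm $1-\chi^2$. They are fixed by the two block diagonal subgroups of the even case, with block size $D/2$.

Since $Z_mX_m=iY_m$ and $i\cdot1$ is central in $\mathrm{SU}(D)$, the normalized trace of $\rho(Z_mX_m)$ has modulus $|\chi|$. So (S12) gives
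$$|\chi|-\chi^2\le\frac{14}D(1-\chi^2).$$
Dividing by $1-|\chi|$ yields $|\chi|\le28/D$. ∎

### Lemma 3 (A staircase of Haar averages)

**Lemma 3.** *For the intervals (S8), $\|P_{J_\ell}\cdots P_{J_1}\|_{1,0}\le2\,k!$.*

*Proof.* For even $|I|$, identify $\mathcal A_I$ with the $D\times D$ matrices, where $D=2^{|I|/2}$. Let $\Xi_I\in\mathcal A_I$ have independent complex Gaussian entries of variance $1/D$. Equivalently, its coefficients in the basis (F1) are independent Gaussians of variance $2^{-|I|}$. Put $\Phi_I[O]=\mathbb E\,\Xi_I^{\otimes k}O\,\Xi_I^{\dagger\otimes k}$.

For any random matrix $\Xi$, the Choi matrix of such an average is $\mathsf m(\Xi)=\mathbb E(|\Xi\rangle\langle\Xi|)^{\otimes k}$, where $|\Xi\rangle$ is the vectorization. An inequality between two such moment matrices is preserved when one linear map is applied to both random matrices.

For a rectangular Gaussian matrix with entries of variance $1/D$, Wick's formula gives $\mathsf m_0=D^{-k}\sum_{\sigma\in S_k}\sigma\otimes\sigma$. The two factors permute the row and column indices. Let $\#\sigma$ be the number of cycles of $\sigma$, and put $\mathcal G_D=\sum_\sigma D^{\#\sigma-k}\,\sigma\otimes1$. This operator is Hermitian and commutes with $\mathsf m_0$. For $D\ge2^h$,
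$$\|\mathcal G_D-1\|_\infty\le\prod_{j=0}^{k-1}(1+j/D)-1\le\frac{k^2}D\le\frac1{4t}.$$

A Haar unitary of size $D$ has moment matrix $\mathcal G_D^{-1}\mathsf m_0$. This is the Weingarten formula [20]. Therefore
$$P_{J_j}\preceq\big(1-\tfrac1{4t}\big)^{-1}\Phi_{J_j}.\tag{S14}$$

Next let $I=J_1\cup\dots\cup J_j$ and $J=J_{j+1}$. The algebra $\mathcal A_{I\cap J}$ consists of matrices of size $D=2^h$. Let $w_x$ and $w'_y$ run over the ordered monomials of $I\setminus J$ and $J\setminus I$, and put $\nu=2^{-(|I\setminus J|+|J\setminus I|)/2}$. Take $\Xi_I$ and $\Xi_J$ independent. By (F1), in distribution,
$$\Xi_J\Xi_I=\nu\sum_{x,y}w'_y\,\Xi'_y\Xi_x\,w_x,\qquad\Xi_{I\cup J}=\nu\sum_{x,y}w'_y\,\Xi_{yx}\,w_x,$$
where all $\Xi_x$, $\Xi'_y$ and $\Xi_{yx}$ are independent copies of $\Xi_{I\cap J}$.

The block matrix $(\Xi_{yx})$ is Gaussian and has moment matrix $\mathsf m_0$. The block matrix $(\Xi'_y\Xi_x)$ is a product of two independent Gaussian matrices with inner dimension $D$. By Wick's formula, its moment matrix is
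$$D^{-2k}\sum_{\sigma,\tau}D^{\#(\sigma\tau^{-1})}\,\sigma\otimes\tau=\mathcal G_D\,\mathsf m_0 .$$
The same linear map sends these two block matrices to $\Xi_{I\cup J}$ and $\Xi_J\Xi_I$. Hence
$$\Phi_J\Phi_I\preceq\big(1+\tfrac1{4t}\big)\Phi_{I\cup J}.\tag{S15}$$

Since $\ell\le t$, (S14) and (S15) give
$$P_{J_\ell}\cdots P_{J_1}\preceq\Big(\frac{4t+1}{4t-1}\Big)^t\,\Phi_{[1,2t]}\preceq2\,\Phi_{[1,2t]}.$$
Finally, $\|\Phi_{[1,2t]}\|_{1,0}=\|\sum_\sigma\sigma\otimes\sigma\|_\infty=k!$. ∎
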